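\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\xs}{x^\ast}

\begin{document}

\title{A proof that a modified Anderson acceleration converges globally whenever a linearly preconditioned iteration contracts in a Euclidean norm (without knowing the preconditioner or the norm)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson acceleration is often seen to converge where the underlying fixed point iteration fails. We give a version, obtained by relaxing the orthogonalization in Type-I Anderson mixing, for which this can be proved globally. Let $g$ act on a Hilbert space, and suppose that $x\mapsto x+P(g(x)-x)$ contracts toward a point by a factor $\kappa<1$ in some equivalent inner product norm, for some linear $P$ with $I-P$ compact (any matrix, in finite dimensions). Without being given $P$, the norm or $\kappa$, the method converges from every initial guess with asymptotic factor at most $\kappa$. The map $g$ need not be contractive or continuous, and nothing is assumed about the mixing coefficients. If $g$ also has a compact derivative at the fixed point, the convergence is r-superlinear. For smooth maps with such a fixed point, assumed only to be nonsingular, a localized version attains every convergence radius below $1/\omega$, where $\omega$ is the affine invariant Lipschitz constant of the derivative, taken as known. The sharp radius for Newton's method is $2/(3\omega)$, and no deterministic method using values of $g$ and Newton corrections has a dimension-independent guarantee at radius $1/\omega$.
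\end{abstract}

\section{Introduction}

Anderson acceleration \cite{A65} solves $g(x)=x$ by combining earlier iterates with their images under $g$. The coefficients come from a least squares problem (Type II) or from a Galerkin condition (Type I), and both forms are multisecant quasi-Newton methods \cite{FS09,WN11}. Toth and Kelley \cite{TK15} proved local convergence for contractions when the coefficients stay bounded. Evans, Pollock, Rebholz and Xiao \cite{EPRX} showed that, to first order, each step improves the contraction factor by the gain of the least squares problem. They also argued that depth and damping enlarge the domain of convergence. In their experiments the accelerated iterations reach repelling fixed points, and solve Navier--Stokes problems on which both the Picard and the Newton iteration fail.

Later work has refined the local rate \cite{PR21,GLZ,LZ26}, but the global picture is largely negative. The standard method can cycle on a scalar contraction \cite{MJ20}. At depth one it converges globally for all Lipschitz constants below the sharp threshold $(3+2\sqrt5)/11$, and at every finite depth above one it can diverge however small the Lipschitz constant is \cite{QLD26}. Constrained and safeguarded versions converge globally for contractive or nonexpansive maps \cite{CK19,ZOB20,BL26}, on which a damped fixed point iteration already converges. The closest results we know for other maps concern quasi-Newton methods. Broyden's method with a derivative-free line search converges globally, without a global rate, if the Jacobian is Lipschitz and nonsingular on a bounded level set \cite{G86,LF00}. Online learning gives global rates for monotone equations \cite{JM24}, and competes with the best preconditioner in convex minimization \cite{GCYU24}.

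The aim here is to prove that Anderson-type mixing can enlarge the domain of convergence, and to determine by how much. The usual intuition is that the method learns a preconditioner. We therefore compare it with all iterations
\begin{equation}\label{eq:ideal}
x\mapsto x+Pw(x),\qquad w(x):=g(x)-x,
\end{equation}
where $I-P$ is compact, measured in all equivalent inner product norms. Suppose that one of them contracts toward a point, on the whole space, by a factor $\kappa<1$. We prove that a modified Type-I method then converges from every initial guess. For any prescribed factor $\theta\in(\kappa,1)$ it satisfies an explicit bound of order $\theta^k$ (Theorem \ref{thm:fixed}). A restarted form needs no information about $g$. It has asymptotic factor at most $\kappa$, and also at most the essential spectral radius of $g'(\xs)$ if that derivative exists (Theorem \ref{thm:main}).

The proof rests on two identities. The first shows that each step reduces the error of an affine model of $w$, by an amount determined by the unknown iteration \eqref{eq:ideal}. The second, a determinant formula, turns these reductions into convergence of the iterates. Unlike the gain in \cite{EPRX}, which is known only after the optimization, the factor that governs our estimates is chosen by the algorithm.

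We then drop the global hypothesis and consider a smooth map near a nonsingular fixed point with compact derivative. Given the affine invariant Lipschitz constant $\omega$ of the derivative, the method attains every convergence radius below $1/\omega$, however unstable the fixed point is (Theorem \ref{thm:radius}). This is $3/2$ times the radius of Newton's method. It is also the limit for dimension-independent guarantees among deterministic methods that use values of $g$ and Newton corrections (Theorem \ref{thm:barrier}). All convergence results concern the modified method in exact arithmetic. The global ones are false for the least squares algorithm of \cite{EPRX}, at every depth and with any damping.

In \S\ref{sec:alg} we state the algorithms, and \S\ref{sec:tech} contains the technical results. The main theorems are proved in \S\ref{sec:rates}. Examples follow in \S\ref{sec:ex}, and the last section gives conclusions.

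\section{Anderson acceleration with prescribed gain}\label{sec:alg}

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\nr{\cdot}$, and let $g:X\to X$. Given an initial guess $x_0$ and a length $\rho>0$, we lift each $x\in X$ to
\[
\hat x:=(\rho,\,x-x_0)\in\R\oplus X .
\]
The inner product of $\R\oplus X$ is written $\langle\cdot,\cdot\rangle$, and $a\otimes b$ is the rank one operator that multiplies $a$ by the inner product of its argument with $b$.

\begin{alg}[Prescribed gain]\label{alg:one} \ \\
Step 0: Choose $x_0\in X$, $\rho>0$ and $\tau\in(0,1)$.\\
Step $k+1$: For $k=0,1,2,\dots$\\
\indent [a.] Evaluate $w_k=w(x_k)$.\\
\indent [b.] Set
\begin{equation}\label{eq:gs}
u_k=\hat x_k-\sum_{j<k}(1-\theta_j^2)\frac{\langle u_j,\hat x_k\rangle}{s_j^2}\,u_j,
\qquad s_k=\langle u_k,\hat x_k\rangle^{1/2},
\end{equation}
\indent\phantom{[b.]} and choose a gain $\theta_k\in(0,1)$.\\
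\indent [c.] With $\beta_k=1$, solve for $\gamma_0,\dots,\gamma_k$ the linear system
\begin{equation}\label{eq:sys}
s_j^2\gamma_j=\Big\langle u_j,\Big(\rho,\sum_{i=0}^k\beta_i\gamma_iw_i\Big)\Big\rangle,\qquad j=0,\dots,k .
\end{equation}
\indent\phantom{[c.]} If it is singular, use the damping factor $\beta_k=1-\tau$ instead.\\
\indent [d.] Set $x_{k+1}=x_0+\sum_{j=0}^k\beta_j\gamma_jw_j$.
\end{alg}

The first step gives $x_1=g(x_0)$, and every iterate is an affine combination of earlier iterates and their images. A step costs one evaluation of $g$, $O(k)$ vector operations and one linear solve of order $k+1$.

To see that the algorithm is well defined, put
\[
\Pi_0=I,\qquad \Pi_{k+1}=\Pi_k-(1-\theta_k^2)s_k^{-2}\,u_k\otimes u_k ,
\]
so that $u_k=\Pi_k\hat x_k$. If $\Pi_k$ is positive and invertible, then $s_k>0$, the vector $v_k=\Pi_k^{1/2}\hat x_k/s_k$ has length one, and
\begin{equation}\label{eq:Pi}
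\Pi_{k+1}=\Pi_k^{1/2}\big(I-(1-\theta_k^2)\,v_k\otimes v_k\big)\Pi_k^{1/2}.
\end{equation}
By induction every $\Pi_k$ is positive and invertible, $\Pi_k\le I$, and
\begin{equation}\label{eq:Piinv}
\Pi_{k+1}^{-1}=\Pi_k^{-1}+\lambda_k\,\hat x_k\otimes\hat x_k,\qquad
\lambda_k:=\frac{1-\theta_k^2}{\theta_k^2s_k^2}.
\end{equation}
The determinant of \eqref{eq:sys} is affine in $\beta_k$. At $\beta_k=0$ it is $s_k^2$ times the determinant of the preceding system, so it vanishes for at most one value of $\beta_k$. Thus [c.] can always be carried out.

The iterate $x_k$ is a zero of the affine model
\begin{equation}\label{eq:model}
M_k(x):=x_0-x+\sum_{j<k}\beta_j\frac{\langle u_j,\hat x\rangle}{s_j^2}\,w_j
\end{equation}
of the residual. In the limiting case $\theta_j=0$, $\beta_j=1$, formula \eqref{eq:gs} is the Gram--Schmidt process. Then $M_k$ interpolates all earlier residuals, and the algorithm is Type-I Anderson acceleration of full depth \cite{FS09,GS78}. For $\theta_k>0$, the length of $\hat x_k$ in the metric $\Pi_k$ is multiplied by $\theta_k$ in the update, instead of being reduced to zero.

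The ingredients have a long history. Update \eqref{eq:Pi} is a space dilation \cite{S85}. Similar recursions appear in set membership identification \cite{FH82} and in Thomas's quasi-Newton method \cite{T75}. Singular models are avoided as in \cite{MT76}.

The second algorithm adds restarts, chooses the gains from the data, and keeps evaluations in a ball. For a center $y$ and radius $R$, define the radial extension
\begin{equation}\label{eq:ext}
w^{y,R}(x):=t\,w(z),\qquad t=\max\{1,\nr{x-y}/R\},\qquad z=y+(x-y)/t .
\end{equation}
We call $z$ the evaluation point belonging to $x$.

\begin{alg}[Adaptive gain]\label{alg:two} \ \\
Step 0: Choose $y_1\in X$ and depths $m_i$, either constant or $m_i=i$.\\
Cycle $i$: For $i=1,2,\dots$, set $m=m_i$ and $\rho=\nr{w(y_i)}$, and stop if $\rho=0$.\\
\indent [a.] Apply Algorithm \ref{alg:one} to the residual $w^{y_i,m\rho}$, with $x_0=y_i$, $\tau=1/(m+1)$ and
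\begin{equation}\label{eq:rule}
\theta_k=\frac{\log B_k}{\log(B_k+m)},\qquad B_k=2+\sum_{j\le k}\frac{\nr{w_j}^2}{s_j^2},
\end{equation}
\indent\phantom{[a.]} until $w_0,\dots,w_{m-1}$ have been evaluated.\\
\indent [b.] Among the $m$ evaluation points, let $y_{i+1}$ be one with the smallest $\nr{w}$.
\end{alg}

With $m_i=i$, the only input besides $g$ is the initial guess.

\section{Technical preliminaries}\label{sec:tech}

The global results use the following assumption. The operator and the norm in it enter only the analysis.

\begin{assumption}\label{as:main}
There are a point $\xs\in X$, a number $\kappa\in[0,1)$, a linear operator $P$ with $I-P$ compact, and an inner product norm $|\cdot|$ with $\nr{h}\le|h|\le C_0\nr{h}$, such that for all $x\in X$
\begin{equation}\label{eq:hyp}
|x+Pw(x)-\xs|\le\kappa\,|x-\xs| .
\end{equation}
\end{assumption}

Any equivalent inner product norm can be scaled to have the stated normalization. Inequality \eqref{eq:hyp} would fail for a nonzero $x-\xs$ that is $|\cdot|$-orthogonal to the range of $P$. Hence the range is dense, and $P$ is invertible by the Fredholm alternative. Since $(1-\kappa)|x-\xs|\le|Pw(x)|\le2|x-\xs|$, there is $c=c(\kappa,C_0,\nr P,\nr{P^{-1}})$ with
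\begin{equation}\label{eq:comp}
c^{-1}\nr{w(x)}\le|x-\xs|\le c\,\nr{w(x)} .
\end{equation}
In particular, $\xs$ is the only fixed point of $g$.

By \eqref{eq:comp}, replacing $I-P$ by a close finite rank approximation increases $\kappa$ arbitrarily little. We therefore assume throughout this section that $I-P$ is Hilbert--Schmidt. All Hilbert--Schmidt norms use $|\cdot|$ in the range. If \eqref{eq:hyp} holds only in a neighborhood of $\xs$, these observations remain true in that neighborhood.

We write $e_k=x_k-\xs$ and $e_k^+=e_k+\beta_kPw_k$. Thus $e_k^+$ is the error that a step of \eqref{eq:ideal}, damped by $\beta_k$, would produce from $x_k$. By \eqref{eq:hyp},
\begin{equation}\label{eq:plus}
|e_k^+|\le(1-\beta_k+\beta_k\kappa)|e_k|\le\kappa_\tau|e_k|,\qquad\kappa_\tau:=\kappa+\tau(1-\kappa).
\end{equation}

\subsection{Expansion of the model error}

The ideal model would satisfy $PM_k(x)=\xs-x$. To measure the discrepancy, define operators $E_k:\R\oplus X\to X$ by
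\[
E_0(r,h)=\frac r\rho\,e_0+(I-P)h,\qquad E_{k+1}=E_k+\beta_ks_k^{-2}\,(Pw_k)\otimes u_k .
\]
By \eqref{eq:model}, $E_k\hat x=PM_k(x)+x-\xs$. Since $M_k(x_k)=0$,
\begin{equation}\label{eq:Eval}
E_k\hat x_k=e_k,\qquad E_{k+1}\hat x_k=e_k^+ .
\end{equation}
Set $V_k=\nr{E_k\Pi_k^{-1/2}}_{\HS}^2$, so that
\begin{equation}\label{eq:V0}
V_0=\nr{I-P}_{\HS}^2+|e_0|^2/\rho^2 .
\end{equation}
The use of a model error as a Lyapunov function comes from the analysis of Broyden's method \cite{BDM73,MT76} and from adaptive control \cite{GRC80}. For Algorithm \ref{alg:one} it leads to an exact comparison with \eqref{eq:ideal}, which has no linearization error.

\begin{lemma}\label{lem:energy}
For every $k\ge0$,
\begin{equation}\label{eq:energy}
V_{k+1}=V_k-\frac1{s_k^2}\Big(|e_k|^2-\frac{|e_k^+|^2}{\theta_k^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Pi_k^{-1/2}u_k=s_kv_k$, the operators $E_k\Pi_k^{-1/2}$ and $E_{k+1}\Pi_k^{-1/2}$ agree on the orthogonal complement of $v_k$. By \eqref{eq:Eval} they map $v_k$ to $e_k/s_k$ and $e_k^+/s_k$, respectively. Hence
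\[
\nr{E_{k+1}\Pi_k^{-1/2}}_{\HS}^2=V_k+s_k^{-2}\big(|e_k^+|^2-|e_k|^2\big).
\]
By \eqref{eq:Piinv}, replacing $\Pi_k$ by $\Pi_{k+1}$ on the left adds $\lambda_k|E_{k+1}\hat x_k|^2=\lambda_k|e_k^+|^2$. Finally, $s_k^{-2}+\lambda_k=\theta_k^{-2}s_k^{-2}$.
\end{proof}

\subsection{Relating the errors to the gains}

Lemma \ref{lem:energy} controls only the normalized errors $|e_k|/s_k$. We remove the normalization by comparing a trace with a determinant, a device familiar from the theory of the BFGS method \cite{P76}. Put $\lambda_{-1}=\rho^{-2}$ and $e_{-1}=e_0$, and define
\[
T_k=\sum_{j=-1}^{k-1}\lambda_j\nr{e_j}^2,\qquad
D_k=\det\Big(I+\sum_{j=-1}^{k-1}\lambda_j\,e_j\otimes e_j\Big),\qquad
\sigma_k^2=\langle\Pi_k\hat x^\ast,\hat x^\ast\rangle ,
\]
where $\hat x^\ast=(\rho,-e_0)$ is the lift of $\xs$. The sum in $D_k$ is a positive semidefinite operator of finite rank with trace $T_k$. Therefore
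\begin{equation}\label{eq:TD}
T_k\le D_k\le e^{T_k},\qquad\text{and}\qquad D_k\le(1+T_k/n)^n\ \text{ if }\dim X=n .
\end{equation}

\begin{lemma}\label{lem:det}
For $k\ge0$ we have $\sigma_k=\rho\,D_k^{1/2}\prod_{j<k}\theta_j$, and for $k\ge1$
\begin{equation}\label{eq:min}
\min_{0\le j<k}\nr{e_j}\le\rho\,D_k\prod_{j<k}\theta_j .
\end{equation}
\end{lemma}

\begin{proof}
The determinants below are those of finite rank perturbations of the identity. The shear $L(r,h)=(r,h+re_0/\rho)$ has determinant one, and it satisfies $L\hat x_j=(\rho,e_j)$ and $L\hat x^\ast=(\rho,0)$. By \eqref{eq:Piinv},
\[
G:=L\Pi_k^{-1}L^\ast=(0\oplus I)+\sum_{j=-1}^{k-1}\lambda_j\,(\rho,e_j)\otimes(\rho,e_j),
\]
and by \eqref{eq:Pi}, $\det G=\prod_{j<k}\theta_j^{-2}$. The scalar diagonal block of $G$ is $G_{00}=\rho^2\sum_{j=-1}^{k-1}\lambda_j$, and the other diagonal block has determinant $D_k$. Since $\Pi_k=L^\ast G^{-1}L$, Cramer's rule gives
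\[
\sigma_k^2=\rho^2(G^{-1})_{00}=\rho^2D_k/\det G ,
\]
which is the first claim. Positivity of $G$ implies $(G^{-1})_{00}\ge1/G_{00}$. Hence
\[
\min_{0\le j<k}\nr{e_j}^2\le\frac{T_k}{\sum_{j=-1}^{k-1}\lambda_j}\le T_k\sigma_k^2\le D_k\sigma_k^2 ,
\]
and \eqref{eq:min} follows.
\end{proof}

\subsection{Choosing the gains from the data}

When $\kappa$ is unknown, a gain may be chosen too small, and then $V_k$ can increase. Rule \eqref{eq:rule} raises the gain before such steps have had a significant effect.

\begin{lemma}\label{lem:cycle}
Let Assumption \ref{as:main} hold and let $\kappa<p<1$. There is $m_0$, depending only on $p$, $\kappa$ and upper bounds for $C_0$, $\nr{P^{-1}}$ and $\nr{I-P}_{\HS}$, with the following property. If $m\ge m_0$, $\rho=\nr{w_0}>0$, $\tau=1/(m+1)$, and the gains obey \eqref{eq:rule}, then Algorithm \ref{alg:one} satisfies
\[
\min_{j<m}\nr{w_j}\le p^m\nr{w_0}.
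\]
\end{lemma}

\begin{proof}
Constants $C$, and terms $o(\cdot)$ as $m\to\infty$, depend only on the listed quantities. Put $a_j=|e_j|^2/s_j^2$. By \eqref{eq:comp}, $a_j$ is comparable to $\nr{w_j}^2/s_j^2$, and $V_0\le C$. Fix $\kappa<\kappa'<p'<p$, and let $m$ be so large that $\kappa_\tau\le\kappa'$ and $2\le(2m)^{p'}\le m$.

The function $B\mapsto\log B/\log(B+m)$ increases on $[2,\infty)$. It follows that $\theta_j\ge\log2/\log(m+2)$ for all $j$, and that $\theta_j<p'$ implies $B_j<(2m)^{p'}$. Let $\mathcal I=\{j<m:\theta_j<p'\}$. Applying the last bound to the largest element of $\mathcal I$, if there is one, gives $\sum_{j\in\mathcal I}a_j\le Cm^{p'}$. Now sum \eqref{eq:energy} over $j<m$, and use \eqref{eq:plus} and $V_m\ge0$:
\[
\Big(1-\frac{\kappa'^2}{p'^2}\Big)\sum_{j<m,\ j\notin\mathcal I}a_j\le V_0+\sum_{j\in\mathcal I}\frac{a_j}{\theta_j^2}\le Cm^{p'}\log^2m .
\]
Thus $\sum_{j<m}a_j/\theta_j^2\le Cm^{p'}\log^2m$, and the same bound holds for $T_m$ and $B_{m-1}$. The first gives $D_m=e^{o(m)}$ by \eqref{eq:TD}. The second gives $\theta_j\le\log B_{m-1}/\log m\le p'+o(1)$ for all $j<m$. By \eqref{eq:min} and \eqref{eq:comp},
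\[
\min_{j<m}\nr{w_j}\le Ce^{o(m)}\big(p'+o(1)\big)^m\nr{w_0},
\]
which is at most $p^m\nr{w_0}$ for large $m$.
\end{proof}

\subsection{Restricting the evaluations to a ball}

\begin{lemma}\label{lem:ext}
Suppose that \eqref{eq:hyp} holds for $\nr{x-y}\le R$, and that $|y-\xs|\le R$. Then $w^{y,R}$ satisfies \eqref{eq:hyp} on all of $X$, with $\kappa$ replaced by $\kappa+2|y-\xs|/R$.
\end{lemma}

\begin{proof}
With $t$ and $z$ as in \eqref{eq:ext}, we have $x-\xs=t(z-\xs)-(t-1)(y-\xs)$. Using this identity twice,
\[
|x-\xs+tPw(z)|\le\kappa\,t|z-\xs|+(t-1)|y-\xs|\le\kappa|x-\xs|+2(t-1)|y-\xs| .
\]
If $t>1$, then $|x-\xs|\ge\nr{x-y}-\nr{y-\xs}\ge(t-1)R$, and the claim follows.
\end{proof}

\section{Convergence rates and radius of convergence}\label{sec:rates}

We begin with a constant gain, for which all constants are explicit. Since $\tau$ can be arbitrarily small, every $\theta\in(\kappa,1)$ is available.

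\begin{theorem}[Global convergence with a constant gain]\label{thm:fixed}
Let Assumption \ref{as:main} hold with $I-P$ Hilbert--Schmidt. Run Algorithm \ref{alg:one} with any $x_0$ and $\rho$, and with $\theta_k=\theta\in(\kappa_\tau,1)$. With $V_0$ from \eqref{eq:V0}, set
\[
T=\frac{1-\kappa_\tau^2}{\theta^2-\kappa_\tau^2}\,V_0,\qquad
D=\begin{cases}(1+T/n)^n,&\dim X=n,\\ e^T,&\dim X=\infty.\end{cases}
\]
Then
\[
\min_{j<k}\nr{x_j-\xs}\le\rho D\theta^k\qquad\text{for every }k\ge1 .
\]
Moreover, $\nr{x_k-\xs}\le\rho D^{1/2}\theta^k$ for all but at most $4V_0/(\theta^2-\kappa_\tau^2)$ indices $k$. In particular, $x_k\to\xs$.
\end{theorem}

\begin{proof}
Summing \eqref{eq:energy} and using \eqref{eq:plus} gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\frac{\nr{e_k}^2}{s_k^2}\le\frac{\theta^2V_0}{\theta^2-\kappa_\tau^2}.
\end{equation}
Hence $T_k\le V_0+(1-\theta^2)V_0/(\theta^2-\kappa_\tau^2)=T$, and $D_k\le D$ by \eqref{eq:TD}. The first claim is now \eqref{eq:min}.

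By \eqref{eq:sum}, the inequality $\nr{e_k}\le s_k/2$ fails for at most $4V_0/(\theta^2-\kappa_\tau^2)$ indices. Since $\hat x_k=\hat x^\ast+(0,e_k)$ and $\Pi_k\le I$, we have $s_k\le\sigma_k+\nr{e_k}$. At all other indices, therefore, $\nr{e_k}\le\sigma_k\le\rho D^{1/2}\theta^k$ by Lemma \ref{lem:det}.
\end{proof}

For $\theta^2=(1+\kappa_\tau^2)/2$ we get $T=2V_0$, and an error $\varepsilon<\rho$ is reached within
\[
\Big\lceil\frac{4}{1-\kappa_\tau^2}\Big(\log\frac\rho\varepsilon+\log D\Big)\Big\rceil
\]
evaluations. Not knowing $P$ and the norm thus costs an additive term. Here $\log D\le2V_0$ in every dimension. In dimension $n$ we have $\log D=n\log(1+2V_0/n)$, which is only logarithmic in $\nr P$ and $C_0$.

The next theorem is the main result. The \emph{asymptotic factor} of a run of Algorithm \ref{alg:two} is $\limsup_N\nr{z^{(N)}-\xs}^{1/N}$, where $z^{(1)},z^{(2)},\dots$ lists the evaluation points of all cycles in order. It is zero if the run stops at $\xs$, and a run with factor zero is called r-superlinear. The essential spectral radius $r_{\rm ess}$ of an operator is the least radius outside which its spectrum consists of isolated eigenvalues of finite algebraic multiplicity.

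\begin{theorem}[Global convergence with adaptive gains]\label{thm:main}
Let Assumption \ref{as:main} hold, and run Algorithm \ref{alg:two} from any $y_1\in X$.
\begin{enumerate}
\item For each $p\in(\kappa,1)$ there is $m_0$, independent of $y_1$, such that every cycle of depth $m\ge m_0$ satisfies $\nr{w(y_{i+1})}\le p^m\nr{w(y_i)}$. With any constant depth $m\ge m_0$, the evaluation points converge to $\xs$ with asymptotic factor at most $p$.
\item With $m_i=i$, the evaluation points converge to $\xs$ with asymptotic factor at most $\kappa$.
\item If $m_i=i$ and $g$ is Fr\'echet differentiable at $\xs$, the asymptotic factor is at most $r_{\rm ess}(g'(\xs))$. In particular, the convergence is r-superlinear if $g'(\xs)$ is compact.
\end{enumerate}
\end{theorem}

The run does not depend on $P$ or on $|\cdot|$. Part 2 therefore holds with the infimum of $\kappa$ over all admissible preconditioners and norms.

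\begin{proof}
Fix $\kappa<\kappa'<p$. After increasing $\kappa$ slightly, while keeping it below $\kappa'$, we may assume that $I-P$ is Hilbert--Schmidt. Put $\rho_i=\nr{w(y_i)}$, so that $|y_i-\xs|\le c\rho_i$. A cycle of depth $m$ uses the radius $R=m\rho_i$. For large $m$, Lemma \ref{lem:ext} shows that the extended residual satisfies \eqref{eq:hyp} with factor $\kappa+2c/m\le\kappa'$. Apply Lemma \ref{lem:cycle} with $\kappa'$, and note that $\nr{w(z)}\le\nr{w^{y,R}(x)}$ in \eqref{eq:ext}. This gives $\rho_{i+1}\le p^m\rho_i$ for $m\ge m_0$. All evaluation points of cycle $i$ lie within $(m_i+c)\rho_i$ of $\xs$, and part 1 follows.

If $m_i=i$, then $\rho_i\le Cp^{i(i-1)/2}$, while the evaluation points of cycle $i$ have indices $N=i^2/2+O(i)$. The asymptotic factor is thus at most $p$. Letting $p$ decrease to the original $\kappa$ proves part 2.

In particular, the balls used in the cycles shrink to $\xs$. Suppose that \eqref{eq:hyp} also holds in some neighborhood of $\xs$ with other data $\kappa_\ast<1$, $P_\ast$ and $|\cdot|_\ast$. Lemma \ref{lem:ext} requires the inequality only on the current ball. The argument above then applies with the new data to all late cycles, and shows that the asymptotic factor is at most $\kappa_\ast$.

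For part 3, let $K=g'(\xs)$. By part 2 we may assume $r_{\rm ess}(K)<1$, and it suffices to find such data with $\kappa_\ast$ arbitrarily close to $r_{\rm ess}(K)$. Linearizing \eqref{eq:hyp} shows that $I-P(I-K)$ is a contraction in $|\cdot|$, so $I-K$ is invertible. Take $r_{\rm ess}(K)<r<r'<1$. Let $Z$ be the spectral projection of $K$ for the eigenvalues of modulus greater than $r$. It is real and has finite rank. The operator $P_\ast=(I-KZ)^{-1}$ differs from $I$ by finite rank, and
\[
H:=I-P_\ast(I-K)=K(I-Z)
\]
has spectral radius at most $r$. Hence $|h|_\ast^2=\sum_{j\ge0}(r')^{-2j}\nr{H^jh}^2$ defines an equivalent inner product norm, with $\nr h\le|h|_\ast$ and $|Hh|_\ast\le r'|h|_\ast$. Since
\[
x+P_\ast w(x)-\xs=H(x-\xs)+o(\nr{x-\xs}),
\]
every $\kappa_\ast\in(r',1)$ is admissible near $\xs$.
\end{proof}

\begin{remark}\label{rem:class}
In $\R^n$, Assumption \ref{as:main} holds whenever $\nr{w(x)}\le C\nr{x-\xs}$ and
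\[
(Qw(x),\xs-x)\ge\nr{x-\xs}^2
\]
for some matrix $Q$: take $P=Q/(C\nr Q)^2$. This covers every strongly monotone Lipschitz system after its equations have been multiplied by an unknown invertible matrix.

It also covers a comparison with stationary methods that have memory. Consider $\xi\mapsto A\xi+Bw(S\xi)$ on a finite dimensional state space, with an embedding $U$ such that $AU=U$ and $SU=I$. Suppose this map contracts toward $U\xs$ by a factor $\kappa$ in some inner product norm. Setting $\xi=Ux$ and projecting orthogonally onto the range of $U$ gives \eqref{eq:hyp} with the same $\kappa$.
\end{remark}

We now turn to the radius of convergence, and replace Assumption \ref{as:main} by a local condition that does not involve contractivity.

\begin{assumption}\label{as:loc}
The map $g$ is differentiable at a fixed point $\xs$, the operator $g'(\xs)$ is compact, and $J=I-g'(\xs)$ is invertible. There is $\omega>0$ such that $g$ is defined for $\nr{x-\xs}<2/\omega$ and satisfies there
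\[
\nr{J^{-1}\big(g(x)-\xs-g'(\xs)(x-\xs)\big)}\le\tfrac\omega2\nr{x-\xs}^2 .
\]
\end{assumption}

The inequality holds if $J^{-1}g'$ is $\omega$-Lipschitz. Under the bound $\nr{g''}\le\hat\kappa$ of \cite{EPRX}, one can take $\omega=\hat\kappa\nr{J^{-1}}$.

\begin{theorem}[Radius of convergence]\label{thm:radius}
Let Assumption \ref{as:loc} hold, and let $0<R\le1/\omega$ and $0\le q<1$. For an initial guess $y$ with $\nr{y-\xs}\le qR$, define
\[
\tilde w(x)=\begin{cases}w(x),&\nr{x-y}\le R,\\[2pt]
\frac{1-q}{32}\,w^{y,R}(x),&\nr{x-y}>R .\end{cases}
\]
Then Algorithm \ref{alg:two}, applied to $\tilde w$ with $y_1=y$ and $m_i=i$, evaluates $g$ only in the ball $\nr{x-y}\le R$ and converges r-superlinearly to $\xs$.
\end{theorem}

\begin{proof}
We may increase $\omega$ to $1/R$ and rescale so that $R=\omega=1$. We verify Assumption \ref{as:main} for $\tilde w$, with $P=J^{-1}$ and the original norm. The operator $I-P=-J^{-1}g'(\xs)$ is compact.

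For $\nr{z-y}\le1$ put $d=z-\xs$ and $\Phi=-Pw(z)$. Then $\nr d\le1+q$ and $\nr{\Phi-d}\le\nr d^2/2$. So \eqref{eq:hyp} holds in the ball, with factor $(1+q)/2$.

Outside the ball write $x=y+tv$, with $t>1$ and $\nr v=1$. Let $z=y+v$ and $e=x-\xs=d+(t-1)v$, and set $\mu=(1-q)/2$. Since $\nr{d-v}=\nr{y-\xs}\le q$,
\[
(\Phi,v)\ge(d,v)-\tfrac12\nr d^2=\tfrac12\big(1-\nr{d-v}^2\big)\ge\mu,
\qquad
(\Phi,d)\ge\big(1-\tfrac12\nr d\big)\nr d^2\ge\mu\nr d^2 .
\]
Put $\Lambda=t(\nr d^2+t-1)$. The last two bounds give $(t\Phi,e)\ge\mu\Lambda$. The Cauchy--Schwarz inequality gives $\nr e^2\le(\nr d+t-1)^2\le\Lambda$. From $\nr d\le2$ we get $\nr{t\Phi}^2\le4t^2\nr d^2\le16\Lambda$. Consequently
\[
\nr{e+P\tilde w(x)}^2=\Big\|e-\frac\mu{16}\,t\Phi\Big\|^2\le\nr e^2-\frac{\mu^2}{16}\Lambda\le\Big(1-\frac{\mu^2}{16}\Big)\nr e^2 .
\]
Thus Assumption \ref{as:main} holds, with $\kappa$ depending only on $q$. Since $\tilde w=w$ near $\xs$, part 3 of Theorem \ref{thm:main} applies.
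\end{proof}

For Newton's method applied to $w(x)=0$, with $J^{-1}g'$ being $\omega$-Lipschitz, the sharp radius is $2/(3\omega)$ \cite{R78,TW79}. For example, with $w(x)=x|x|/2-x$ on $\R$ we have $\omega=1$, and Newton's method cycles between $\pm2/3$.

If $g'(\xs)$ is Hilbert--Schmidt, Lemma \ref{lem:cycle} makes Theorem \ref{thm:radius} uniform. The number of evaluations needed to reduce the residual by a given factor is then bounded in terms of that factor, $q$, $\nr{J^{-1}}$ and $\nr{g'(\xs)}_{\HS}$. A resisting oracle argument in the manner of \cite{NY83} shows that no such bound is possible at $q=1$, $R=1/\omega$. The result includes Anderson-accelerated Newton iterations of any depth and damping.

\begin{theorem}[The radius cannot be increased]\label{thm:barrier}
Let $X=\ell^2$. Consider any deterministic method that starts at $0$ and chooses each point from the values of $g$, and the Newton corrections $-w'(x)^{-1}w(x)$ where they exist, at the earlier points. For every $N$ there is a quadratic map $g$ with a fixed point $\xs$ such that
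\begin{enumerate}
\item $\nr{\xs}=1$, $g'(\xs)$ has rank two, $J$ is orthogonal, and $J^{-1}g'$ is $1$-Lipschitz on $X$;
\item each of the first $N$ points has $\nr w\ge1/2$ and distance at least $1$ from every fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a unit vector $b$, and run the method on the residual
\[
\bar w(x)=-\tfrac12\big(1+(x,b)^2\big)b-\big(x-(x,b)b\big).
\]
Choose a unit vector $u$ orthogonal to $b$ and to the first $N$ points. Identify the span of $b$ and $u$ with $\mathbb C$ through $\zeta=(x,b)+\mathrm i(x,u)$, and write $x=(\zeta,x_\perp)$. Define
\[
w(\zeta,x_\perp)=\big(-\tfrac12(1+\zeta^2),\,-x_\perp\big).
\]
The fixed points of $g=I+w$ are $\pm u$. At $\xs=u$, the operator $J$ is multiplication by $\mathrm i$ in the plane and the identity on its complement, and part 1 follows.

On the hyperplane $u^\perp$ the maps $w$ and $\bar w$ agree. Their Newton corrections exist at the same points of this hyperplane, namely where $(x,b)\ne0$, and agree there as well. The method therefore produces the same first $N$ points for both maps. These lie in $u^\perp$, where $\zeta$ is real, and part 2 follows.
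\end{proof}

\section{Illustrative examples}\label{sec:ex}

The examples in this section are analytic. They indicate the scope of the assumptions and the sharpness of the estimates.

\subsection{A scalar problem}

Let $w(x)=x(2+\sin x)$. Every damped iteration $x\mapsto x+\beta w(x)$ with $\beta>0$ diverges from every $x_0\ne0$. The derivative $w'$ changes sign infinitely often, so $|w|$ has infinitely many local minima that are not solutions. Nevertheless \eqref{eq:hyp} holds with $P=-1/2$ and $\kappa=1/2$. Algorithm \ref{alg:two} with $m_i=i$ thus converges r-superlinearly from every initial guess.

\subsection{Three linear problems}

Let $w$ be the rotation of $\R^2$ through a right angle, so that \eqref{eq:hyp} holds with $\kappa=0$. The least squares algorithm of \cite{EPRX} finds the point $x_k^\alpha$ of least norm in the affine hull of its window, and sets $x_{k+1}=x_k^\alpha+\beta_kw(x_k^\alpha)$. The window and the new iterate all satisfy $(x,x_k^\alpha)=\nr{x_k^\alpha}^2$. Hence $\nr{x_{k+1}}\ge\nr{x_{k+1}^\alpha}\ge\nr{x_k^\alpha}$, and no iterate is closer to the solution than $x_0$, whatever the depth and damping. This is the stagnation discussed in \cite{WN11,PE13}. It shows that some modification of that algorithm is necessary for Theorem \ref{thm:main}.

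The other two examples are classical \cite{NY83,NRT92}. They apply to any method that starts at $x_0=0$ and keeps $x_k$ in the span of $w_0,\dots,w_{k-1}$. Let $b_1,b_2,\dots$ be the standard basis. If $S$ is the forward shift on $\ell^2$ and $g(x)=\kappa Sx+b_1$, then $x_k$ lies in the span of $b_1,\dots,b_k$, so $\nr{x_k-\xs}\ge\kappa^k\nr{\xs}$. Here $r_{\rm ess}(g')=\kappa$, and the factors in parts 2 and 3 of Theorem \ref{thm:main} cannot be lowered.

If instead $S$ is the cyclic shift on $\R^n$, $n\ge2$, and $w(x)=b_1-Sx$, then $\xs=b_n$ and $\nr{x_k-\xs}\ge1$ for $k<n$. Here $P=S^{-1}$ and $\rho=1$ give $\kappa=0$ and $V_0=2n+1$. A delay proportional to $V_0$, as allowed by Theorem \ref{thm:fixed}, is therefore unavoidable in general.

\subsection{A semilinear Helmholtz equation}

Consider $-\Delta u=f(\cdot,u)$ with zero boundary values on a bounded domain $\Omega$ of dimension at most three. Let $f$ be measurable, with $f(\cdot,0)\in L^2(\Omega)$. Suppose that its difference quotients in $u$ lie in an interval $[a-\delta,a+\delta]$ that is strictly between two consecutive Dirichlet eigenvalues. This is Dolph's nonresonance condition \cite{D49}.

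The Picard map on $L^2(\Omega)$ is $g(u)=(-\Delta)^{-1}f(\cdot,u)$. Already for $f=au$ it has expanding directions that no positive damping removes. With $P=I+a(-\Delta-a)^{-1}$, however,
\[
u+Pw(u)=(-\Delta-a)^{-1}\big(f(\cdot,u)-au\big)
\]
is a contraction with $\kappa=\delta/\operatorname{dist}(a,\operatorname{spec}(-\Delta))<1$, and $I-P$ is Hilbert--Schmidt. Theorems \ref{thm:fixed} and \ref{thm:main} give global convergence in $L^2(\Omega)$ using Poisson solves alone. No differentiability of $f$ is needed.

\subsection{The steady Navier--Stokes equations}

On a bounded domain in two or three dimensions, let $X$ be the space of divergence-free $H_0^1$ fields. The Picard map is $g(u)=(\nu A+B(u,\cdot))^{-1}f$, where $A$ is the Stokes operator and $B$ is the convective term. The inverse is bounded uniformly in $u$, because $B(u,\cdot)$ is skew. Differentiating twice then shows that $g''$ is bounded on $X$. At a solution $u^\ast$,
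\[
g'(u^\ast)h=-(\nu A+B(u^\ast,\cdot))^{-1}B(h,u^\ast),
\]
and this operator is compact since $H_0^1$ embeds compactly in $L^4$. Hence Assumption \ref{as:loc} holds at every nonsingular steady state, stable or not, and at every Reynolds number. Theorem \ref{thm:radius} applies with one Oseen solve per evaluation. This is a local statement, and $\omega$ depends on the flow.

\section{Conclusion}

Relaxing the orthogonalization in Type-I Anderson acceleration gives a method whose model error can be compared exactly with a step of any preconditioned iteration. Suppose one such iteration, with $I-P$ compact, contracts globally toward the fixed point in an equivalent inner product norm. Then the adaptive method converges from every initial guess, with an asymptotic factor no larger than that contraction factor. Near a nonsingular fixed point of a smooth map with compact derivative, a localized version reaches every radius below the optimal value $1/\omega$. In this form, the enlargement of the domain of convergence observed in \cite{EPRX} holds as a theorem. We have not analyzed rounding errors or tested the method numerically, and we do not know whether a sliding window can replace the restarts.

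\end{document}
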